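# Extremal Distributions of Hypervolume Improvement in Multi-objective Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The distribution of the generalized (signed) hypervolume improvement $\Delta$ of a Gaussian prediction can be computed exactly for a given bi-objective approximation set. We ask how much probability it can place near zero when the approximation set and the reference point are arbitrary. Outcomes beyond the reference point are not counted. For two objectives with any nondegenerate covariance, the supremum of $\Pr(|\Delta|\le\varepsilon)$ is exactly $\Pr((\sigma_1\sigma_2+\sigma_{12})\chi_1^2\le\varepsilon)$, and a linear front is extremal. For $m\ge3$ independent objectives, linear fronts are never extremal. We determine their defect to leading order: if the threshold is scaled so that the best linear front gives $2\Phi(a)-1$, with $a$ fixed, then the supremum is
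$$2\Phi(a)-1+\Big(\frac16+o(1)\Big)\frac{a^5\phi(a)}{m^2}\qquad(m\to\infty).$$
For independent objectives we also show that the probability of improving with margin $\delta$ is, up to an explicit term of order $\delta^2$, a lower bound on the probability of gaining hypervolume $(m\delta)^m/m!$. The factor $m^m/m!$ is optimal.

## 1 Introduction

Many acquisition functions in multi-objective Bayesian optimization are built on the hypervolume indicator (Zitzler & Thiele, 1999). The hypervolume improvement (HVI) of a Gaussian prediction is a random variable. Its mean is the expected hypervolume improvement, and its probability of being positive is the probability of improvement, PoI (Emmerich et al., 2006). Both can be computed for any number of objectives (Yang et al., 2019), and the structure of the mean is well understood (Deng et al., 2025; Emmerich, 2026). Wang, Yang and Affenzeller (2024) extended HVI to dominated points by giving them a negative volume. They derived the distribution of this generalized HVI for two objectives and proposed its tail, $\varepsilon$-PoHVI, as an acquisition function.

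**Motivation** Their formula sums integrals over the cells of one approximation set. It does not show what the distributions arising from different sets have in common. We therefore ask: *which front makes a negligible hypervolume change most likely, and how likely can it be?* The answer gives a scale for the threshold of $\varepsilon$-PoHVI that depends only on the predictive covariance. It also addresses a difficulty noted by Wang et al., who found no clear relation between the quantiles of HVI and PoI with a margin (Emmerich et al., 2020). We call the latter $\delta$-PoI, to keep the two parameters apart.

We know of no earlier treatment of this question. The closest results come from other areas. The region of small positive HVI is an order analogue of the wet part of a convex body (Bárány & Larman, 1988). Fill & Sun (2024) compare random vectors through the law of the probability content of the orthant at a random point. For two objectives, $|\Delta|$ is a Fenchel–Young gap, for which pointwise lower bounds are known (Carlier, 2023; Combettes & Mayrand, 2026). Those bounds recover only half of $|\Delta|$ on our extremal front.

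**Contributions**

1. We solve the extremal problem for two objectives, correlated or not, and give an explicit bound for every $m$. For $m\ge3$ independent objectives, we show that linear fronts are not extremal at any threshold (Sec. 3).
2. For independent objectives, we bound $\varepsilon$-PoHVI from below by $\delta$-PoI with the optimal conversion from $\delta$ to $\varepsilon$. This gives the worst-case probability of a small positive HVI to first order, uniformly in $m$ (Sec. 4).
3. For many independent objectives and a fixed standardized threshold, we find the leading term of the gap between linear and arbitrary fronts, including its constant (Sec. 5).

## 2 Preliminaries

We minimize $m\ge2$ objectives. We write $\lambda$ for Lebesgue measure, $\phi$ and $\Phi$ for the standard normal density and distribution function, $x\circ y$ for the coordinatewise product, and $p_k(x)=\sum_i x_i^k$.

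**Generalized hypervolume improvement** A *lower set* is a nonempty proper subset $N\subset\mathbb R^m$ such that $z\le y\in N$ implies $z\in N$. Let $D$ be its complement, and put
$$\Delta^+(y)=\lambda(N\cap[y,\infty)),\qquad \Delta^-(y)=-\lambda(D\cap(-\infty,y]),\qquad \Delta=\Delta^++\Delta^- .$$
At most one of the two terms is nonzero. Replacing $N$ by $-D$ turns $\Delta(y)$ into $-\Delta(-y)$; we call this *reflection*.

A finite approximation set $\mathcal P$ and a reference point $r$ define the lower set
$$N=\{y: y<r,\ \text{and no } p\in\mathcal P\text{ satisfies } p\le y\}.$$
For $y<r$, the function $\Delta$ is the generalized HVI of Wang et al. If some $y_i>r_i$, then $\Delta(y)=-\infty$. Such outcomes are thus excluded from the event $|\Delta|\le\varepsilon$, just as they are excluded from the cell sum of Wang et al. For a prediction $Y\sim\mathcal N(\mu,\Sigma)$, define
$$\varepsilon\text{-PoHVI}=\Pr(\Delta(Y)>\varepsilon),\qquad \delta\text{-PoI}=\Pr(Y+\delta\mathbf 1\in N).$$
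Our $\delta$-PoI therefore also respects the reference point.

**Diagonal coordinates** Let $\mathbf n=\mathbf 1/\sqrt m$, let $H=\mathbf n^\perp$, and let $\Pi$ be the orthogonal projection onto $H$. The *depth* $d(y)=\sup\{t:y+t\mathbf n\in N\}$ is finite and nonincreasing in each coordinate. It satisfies $d(y+t\mathbf n)=d(y)-t$, so it is Lipschitz. Its restriction $h$ to $H$ is the *height*, and the boundary of $N$ is the graph of $h$.

Throughout, $\xi$ is uniform on the simplex $\{\xi\ge0,\ \sum_i\xi_i=1\}$ and independent of the other variables. We put $W=\sqrt m\,\xi-\mathbf n\in H$. The Dirichlet moment formula
$$\mathbb E\prod_i\xi_i^{k_i}=\frac{\prod_i k_i!}{m(m+1)\cdots(m+k-1)},\qquad k=\sum_i k_i, \tag{1}$$
gives
$$\mathbb EW=0,\qquad \operatorname{Cov}W=\frac{\Pi}{m+1},\qquad \mathbb EW_1^3=\frac{2(m-1)(m-2)}{m^{3/2}(m+1)(m+2)}. \tag{2}$$
For $y=v+t\mathbf n\in N$ with $v\in H$, polar integration gives
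$$\Delta^+(y)=\frac{m^{m/2}}{m!}\,\mathbb ER^m,\qquad R=\sup\{s\ge0:y+s(\mathbf n+W)\in N\}. \tag{3}$$
When $R$ is finite, it satisfies $t+R=h(v+RW)$. Eq. (3) is a form of the hypervolume scalarization (Deng & Zhang, 2019; Zhang & Golovin, 2020).

**The standard scale** For $a>0$, define
$$\varepsilon_a=\frac{(\sqrt m\,a)^m}{m!},\qquad Q_m(a)=\sup_{\mathcal P,r}\ \Pr(|\Delta(Y)|\le\varepsilon_a),\qquad Y\sim\mathcal N(0,I).$$
By rescaling the axes, $Q_m(a)$ is also the supremum for independent objectives with standard deviations $\sigma_i$, at the threshold $\varepsilon_a\prod_i\sigma_i$.

A *linear front* is the boundary of $N=\{\langle\nu,y\rangle<c\}$, where $\nu>0$ is a unit vector. It has $|\Delta(y)|=|c-\langle\nu,y\rangle|^m/(m!\prod_i\nu_i)$. Since $\prod_i\nu_i\le m^{-m/2}$, the best linear front has $\nu=\mathbf n$ and $c=0$, and gives probability $2\Phi(a)-1$.

On each line $v+\mathbb R\mathbf n$, the condition $|\Delta(v+t\mathbf n)|\le\varepsilon_a$ defines an interval $[l(v),u(v)]$, which is closed by monotone convergence. For $t<h(v)$, the open cube between $v+t\mathbf n$ and $v+h(v)\mathbf n$ lies in $N$. Together with $m^m/m!\le e^m$ and reflection, this gives
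$$h-ea\le l\le h\le u\le h+ea. \tag{4}$$
With $V\sim\mathcal N(0,\Pi)$, a standard $Y$ satisfies
$$\Pr(|\Delta(Y)|\le\varepsilon_a)=\mathbb E\big[\Phi(u(V))-\Phi(l(V))\big]. \tag{5}$$

## 3 The Extremal Distribution of Hypervolume Improvement

**A box inequality** Our starting point is a property that the generalized HVI has and the ordinary HVI lacks.

**Lemma 1.** *For every lower set, every $y$ and every $q\in(0,\infty)^m$, we have $\Delta(y)\ge\Delta(y+q)+\prod_iq_i$.*

*Proof.* Let $B=[y,y+q]$. It meets each of $[y+q,\infty)$ and $(-\infty,y]$ in one point. Hence
$$\Delta^+(y)\ge\Delta^+(y+q)+\lambda(N\cap B),\qquad \Delta^-(y)\ge\Delta^-(y+q)+\lambda(D\cap B).$$
Add the two inequalities. ∎

In particular, $\Delta$ takes each finite value at most once on each diagonal line. For nondegenerate $Y$, the law of $\Delta(Y)$ therefore has no finite atom.

*Remark.* For $m=2$, the coordinates $(x,x^*)=(y_1,-y_2)$ turn the boundary of $N$ into a monotone graph, and $|\Delta|$ into the gap in Young's inequality. Applied to two points with $|\Delta|\le\varepsilon$, Lemma 1 becomes the familiar inequality $(x-z)(x^*-z^*)\ge-2\varepsilon$ for $\varepsilon$-subgradients.

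The next lemma lets us use continuous fronts as examples.

**Lemma 2.** *Suppose that every axis-parallel line meets both $N$ and $D$. Then there are finite sets $\mathcal P_k$ and reference points $r_k$ for which $1_{N_k}\to1_N$ almost everywhere and $\Delta_k\to\Delta$ pointwise. For nondegenerate $Y$ and every interval $I$, it follows that $\Pr(\Delta_k(Y)\in I)\to\Pr(\Delta(Y)\in I)$.*

*Proof.* Let $\mathcal P_k$ consist of the minimal points of $D\cap k^{-1}\mathbb Z^m\cap[-k,k]^m$, and let $r_k=(k+1)\mathbf 1$. Every point of $N$ eventually belongs to $N_k$, and every interior point of $D$ eventually does not. The boundary is null, which proves the first claim.

Given $y$, choose $L$ such that moving $y$ by $L$ along any positive coordinate direction reaches the interior of $D$, and moving it by $L$ along any negative one reaches $N$. For large $k$, the regions defining $\Delta_k(y)$ and $\Delta(y)$ then lie in $y+[-L,L]^m$. Dominated convergence gives $\Delta_k(y)\to\Delta(y)$. The last claim holds because $\Delta(Y)$ is finite and has no atoms. ∎

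The hypothesis holds for linear fronts and whenever $h$ is bounded.

**Two objectives** For positive definite $\Sigma$, let
$$\kappa=\max\Big\{\prod_iq_i:\ q>0,\ q^\top\Sigma^{-1}q\le m\Big\}.$$
The arithmetic–geometric mean inequality gives $\kappa=\prod_i\sigma_i$ when $\Sigma$ is diagonal. For $m=2$ it gives $\kappa=\sigma_1\sigma_2+\sigma_{12}$, where $\sigma_{12}$ is the covariance.

**Theorem 1.** *Let $Y\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite. Let $s<t$ and $w=\sqrt m\,((t-s)/\kappa)^{1/m}$. For every lower set,*
$$\Pr(\Delta(Y)>t)\ge\Phi\big(\Phi^{-1}(\Pr(\Delta(Y)>s))-w\big),\qquad \Pr(s\le\Delta(Y)\le t)\le2\Phi(w/2)-1 .$$
*For $m=2$ and every $\varepsilon>0$,*
$$\sup_{\mathcal P,r}\Pr(|\Delta(Y)|\le\varepsilon)=\Pr\big((\sigma_1\sigma_2+\sigma_{12})\chi_1^2\le\varepsilon\big).$$

*Proof.* Choose $q>0$ with $\prod_iq_i=t-s$ and $q^\top\Sigma^{-1}q=w^2$. By Lemma 1, $\Delta(Y+q)>s$ implies $\Delta(Y)>t$. For every measurable $A$, the Neyman–Pearson lemma gives
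$$\Pr(Y+q\in A)\ge\Phi\big(\Phi^{-1}(\Pr(Y\in A))-w\big),$$
as in randomized smoothing (Cohen et al., 2019). Taking $A=\{\Delta>s\}$ proves the first inequality. The second follows from $\Phi(x)-\Phi(x-w)\le2\Phi(w/2)-1$ and the absence of atoms.

For $m=2$ and $t=-s=\varepsilon$, the bound is $2\Phi(\sqrt{\varepsilon/\kappa})-1$. Put $Z_i=(Y_i-\mu_i)/\sigma_i$. For the linear front through $\mu$ with slope $-\sigma_2/\sigma_1$, we have $|\Delta(Y)|=\sigma_1\sigma_2(Z_1+Z_2)^2/2$, which has the law of $\kappa\chi_1^2$. Apply Lemma 2. ∎

For example, with two objectives, an interval holding half of the distribution of $\Delta(Y)$ has length at least $0.9\kappa$, whatever the approximation set.

**Three or more objectives** Theorem 1 gives
$$Q_m(a)\le2\Phi(c_ma)-1,\qquad c_m=\frac m2\Big(\frac2{m!}\Big)^{1/m}. \tag{6}$$
Here $c_2=1$, $c_3<1.041$, $c_4<1.075$, and $c_m\to e/2$. One might expect that $c_m$ can be replaced by $1$. This is false.

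**Theorem 2.** *For every $m\ge3$ and every $a>0$, we have $Q_m(a)>2\Phi(a)-1$.*

*Proof.* Let $h_0$ be smooth and compactly supported on $H$. For small $|\eta|$, the function $\eta h_0$ is the height of a lower set, because $\langle\mathbf n,z\rangle\ge|z|/\sqrt m$ for $z\ge0$. At $y=v-b\mathbf n$ with $b$ near $a$, the radius in (3) is $R=b+\eta h_0(v+bW)+O(\eta^2)$. Hence
$$(\mathbb ER^m)^{1/m}=b+\eta\,\mathbb Eh_0(v+bW)+O(\eta^2).$$
Solving for the level $a$ and reflecting gives, uniformly in $v$,
$$l(v)=-a+\eta\,\mathbb Eh_0(v+aW)+O(\eta^2),\qquad u(v)=a+\eta\,\mathbb Eh_0(v-aW)+O(\eta^2).$$
The probability in (5) is therefore
$$2\Phi(a)-1+\eta\,\phi(a)\,\mathbb E\big[h_0(V-aW)-h_0(V+aW)\big]+O(\eta^2).$$
By (2), the first coordinates of $V-aW$ and $V+aW$ have different third moments when $m\ge3$. Their laws differ, so some $h_0$ makes the expectation positive. Take $\eta>0$ small and apply Lemma 2. ∎

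## 4 From $\delta$-PoI to $\varepsilon$-PoHVI

If $y+\delta\mathbf 1\in N$, then $y$ gains a cube of volume $\delta^m$, and it may gain no more. We show that on average it gains the volume of the much larger simplex with legs $m\delta$. The tool is an inequality that is linear in the depth.

**Lemma 3.** *Let $q\in(0,\infty)^m$. If $\Delta^+(y)\le\prod_iq_i/m!$, then $\mathbb E\,d(y+q\circ\xi)\le0$. If $-\Delta^-(y)\le\prod_iq_i/m!$, then $\mathbb E\,d(y-q\circ\xi)\ge0$.*

*Proof.* The simplex $S=\{z\ge0:\sum_iz_i/q_i\le1\}$ has volume $\prod_iq_i/m!$. Let $K=\Pi S$, and let $|K|$ be its $(m-1)$-dimensional volume. For $w\in K$, the line $w+t\mathbf n$ enters the positive orthant at some $t=t_0(w)$ and leaves $S$ at some $t=t_1(w)$. The map $w\mapsto w+t_1(w)\mathbf n$ is an affine bijection onto the facet on which $q\circ\xi$ is uniform. Integrating along these lines gives
$$\begin{aligned}\Delta^+(y)&\ge\int_Kd(y+w+t_0(w)\mathbf n)\,\mathrm dw\\&=\int_K\big[d(y+w+t_1(w)\mathbf n)+t_1(w)-t_0(w)\big]\,\mathrm dw=|K|\,\mathbb E\,d(y+q\circ\xi)+\lambda(S).\end{aligned}$$
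This proves the first claim. The second follows by reflection. ∎

**Theorem 3.** *Let $Y$ have independent Gaussian coordinates with standard deviations $\sigma_i>0$. For every lower set, every $\delta>0$ and $\varepsilon=(m\delta)^m/m!$,*
$$\varepsilon\text{-PoHVI}\ \ge\ \delta\text{-PoI}-0.58\,\delta^2\sum_i\sigma_i^{-2}.$$
*The factor $m^m/m!$ cannot be increased, even if $0.58$ is replaced by a larger constant.*

*Proof.* Put $a=\sqrt m\,\delta$ and $S=\sum_i\sigma_i^{-2}$, so that $\varepsilon=\varepsilon_a$ and $\delta\mathbf 1=a\mathbf n$. We compare both sides with
$$P^*=\Pr(Y+a(\mathbf n+W)\in N).$$

Condition on $\Pi Y=v$, and let $y=v+l(v)\mathbf n$. Then $Y=y+T\mathbf n$, where $T$ is Gaussian with variance $m/S$. Its distribution function $F$ satisfies $|F''|\le\phi(1)S/m$. The conditional value of $\varepsilon$-PoHVI is $F(0)$. The conditional value of $P^*$ is at most $\mathbb EF(A)$, where
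$$A=\max\{d(y+a(\mathbf n+W)),\,-a\}.$$

Adding the half-space $\{z:\langle\mathbf n,z-y\rangle<0\}$ to $N$ leaves $\Delta^+(y)$ unchanged and makes $A$ the depth of $y+a(\mathbf n+W)$. Lemma 3 with $q=m\delta\mathbf 1$ therefore gives $\mathbb EA\le0$. By monotonicity of $d$ and (4), we have $-a\le A\le ea$. Taking expectations in $(A+a)(ea-A)\ge0$ yields $\mathbb EA^2\le ea^2$. Taylor's formula for $F$, averaged over $v$, now gives
$$P^*\le\varepsilon\text{-PoHVI}+\tfrac e2\,\phi(1)\,\delta^2S .$$

Next, let $\psi(x)=\Pr(Y+\delta\mathbf 1+x\in N)$. Differentiating the Gaussian density shows that the second derivative of $\psi$ in a direction $x$ has modulus at most
$$\mathbb E(Z^2-1)_+\sum_i x_i^2/\sigma_i^2=2\phi(1)\sum_i x_i^2/\sigma_i^2,$$
where $Z$ is standard normal. Since $\mathbb EW=0$ and $\mathbb EW_i^2\le1/m$,
$$P^*=\mathbb E\psi(aW)\ge\delta\text{-PoI}-\phi(1)\,\delta^2S .$$
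The inequality follows because $(1+e/2)\phi(1)<0.58$.

For optimality, take a standard $Y$ and $N=\{\langle\mathbf n,y\rangle<0\}$. Multiplying $\varepsilon$ by $k^m$ with $k>1$ makes the two probabilities $\Phi(-ka)$ and $\Phi(-a)$. Their difference is of order $\delta$ as $\delta\to0$. Lemma 2 transfers this to finite sets. ∎

**Corollary 1.** *For independent Gaussian objectives and $\varepsilon=\varepsilon_a\prod_i\sigma_i$,*
$$0\le\sup_{\mathcal P,r}\Pr(0<\Delta^+(Y)\le\varepsilon)-\big(2\Phi(a/2)-1\big)\le0.58\,a^2 .$$
*The supremum is thus asymptotic to $a/\sqrt{2\pi}$ as $a\to0$, uniformly in $m$.*

*Proof.* Standardize $Y$. The linear front $\langle\mathbf n,y\rangle=a/2$ and Lemma 2 give the lower bound. With $\delta=a/\sqrt m$,
$$\Pr(\Delta^+(Y)>0)-\delta\text{-PoI}=\mathbb E[\Phi(h(V))-\Phi(h(V)-a)]\le2\Phi(a/2)-1,$$
and Theorem 3 gives the upper bound. ∎

## 5 Many Objectives

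The bound (6) stays a constant distance above the linear value as $m$ grows. Our main theorem closes this gap.

**Theorem 4.** *For each fixed $a>0$, as $m\to\infty$,*
$$Q_m(a)=2\Phi(a)-1+\Big(\frac16+o(1)\Big)\frac{a^5\phi(a)}{m^2}.$$

For the lower bound, we bend the linear front by a multiple of $p_3$. For the upper bound, we apply Lemma 3 to an arbitrary front, using simplices tilted to match the bent one.

**Conventions** Constants may depend on $a$ and on a small fixed $\zeta>0$, but not on $m$ or $N$. The symbol $\tilde O$ hides fixed powers of $\log m$. A quantity is *negligible* if it is $O(m^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We use two standard facts.

- **(F1)** A polynomial $P$ of degree at most four in Gaussian variables satisfies $\Pr(|P-\mathbb EP|>t\sqrt{\operatorname{Var}P})\le C\exp(-c\sqrt t)$ with absolute constants (Janson, 1997, Ch. 6). When the covariance is at most $I$, the Poincaré inequality gives $\operatorname{Var}P\le\mathbb E|\nabla P|^2$.
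- **(F2)** The vector $\xi$ is a normalized vector of independent standard exponentials. Hence $\max_i m\xi_i\le\log^2m$ w.o.p. For each fixed $x$, Bernstein's inequality gives $|\langle x,W\rangle|\le\|x\|_\infty\log m$ w.o.p. We always have $\|W\|_1\le2\sqrt m$.

Let $\mathcal T$ be the set of $v\in H$ such that $\|v\|_\infty\le\log m$ and each of $|p_2(v)-m|$, $|p_3(v)|$ and $|p_4(v)-3m|$ is at most $\sqrt m\log^4m$. This set is symmetric, and $V\in\mathcal T$ w.o.p. by (F1). We also have
$$|\Pi(v\circ v)|^2=2m+\tilde O(\sqrt m)\ \text{ on }\mathcal T,\qquad \mathbb E\,p_3(V)^2=6\sum_{i,j}\Pi_{ij}^3=\frac{6(m-1)(m-2)}m. \tag{7}$$

**Proof of the lower bound** Let $f(x)$ be the cube of $x$ after $x$ is clipped to $[-4\sqrt{\log m},4\sqrt{\log m}]$. Define
$$h(v)=-\eta\sum_if(v_i),\qquad\eta=\frac{a^2}{12m^{3/2}},\qquad b=a+\Big(\frac5{48}-\zeta\Big)\frac{a^5}{m^2}.$$
The function $h$ is bounded and odd, and its Lipschitz constant for $\|\cdot\|_1$ is $O(m^{-3/2}\log m)$. For $z\ge0$, we have $\|\Pi z\|_1\le2\sqrt m\,\langle\mathbf n,z\rangle$. So $h$ is the height of a lower set for large $m$.

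Call $v\in\mathcal T$ *admissible* if $\|v\|_\infty\le3\sqrt{\log m}$. Then $V$ is admissible with probability $1-O(m^{-3})$. Fix an admissible $v$ and put $y=v+(h(v)-b)\mathbf n$. The radius in (3) satisfies
$$R=b+h(v+RW)-h(v).$$
The Lipschitz bound gives $R=b+O(m^{-1}\log m)$ for every $W$. Thus $(R/b)^m\le m^{O(1)}$, and events of negligible probability contribute negligibly to its mean.

By (F2), w.o.p. no coordinate of $v+RW$ is clipped, and $R-b=B(R)$, where
$$B(s)=-\eta\Big(3s\sum_iv_i^2W_i+3s^2\sum_iv_iW_i^2+s^3\sum_iW_i^3\Big).$$
Each of the three sums is $\tilde O(1)$ w.o.p. Hence $B(b)=\tilde O(m^{-3/2})$ and $R-b=B(b)+\tilde O(m^{-3})$. It follows that
$$\mathbb E(R/b)^m=1+\frac{m\,\mathbb EB(b)}b+\frac{m^2\,\mathbb EB(b)^2}{2b^2}+\tilde O(m^{-3/2}).$$

The first sum has mean zero and variance $2+o(1)$, by (2) and (7). By exchangeability and $\sum_iv_i=0$, the second has mean zero and second moment at most $|v|^2\,\mathbb EW_1^4=O(1/m)$. The third has mean $(2+o(1))m^{-1/2}$ and $L^2$ norm $O(m^{-1/2})$. Consequently,
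$$\mathbb EB(b)=-(1+o(1))\frac{a^5}{6m^2},\qquad \mathbb EB(b)^2=(1+o(1))\frac{a^6}{8m^3}.$$
Uniformly in admissible $v$, we obtain
$$\frac{\Delta^+(y)}{\varepsilon_a}=\Big(\frac ba\Big)^m\mathbb E(R/b)^m=1+\Big(\frac5{48}-\zeta-\frac16+\frac1{16}+o(1)\Big)\frac{a^4}m<1 .$$
So $l(v)\le h(v)-b$. Since $h$ is odd, reflection gives $u(v)\ge h(v)+b$.

On the admissible set, $h=-\eta p_3=\tilde O(1/m)$, and
$$\Phi(h+b)-\Phi(h-b)=2\Phi(b)-1-b\phi(b)h^2+O(h^4).$$
By (7), $\eta^2\,\mathbb Ep_3(V)^2=(1+o(1))a^4/(24m^2)$. Eq. (5) and Lemma 2 now give
$$Q_m(a)\ge2\Phi(a)-1+\Big(\frac5{24}-2\zeta-\frac1{24}+o(1)\Big)\frac{a^5\phi(a)}{m^2}.$$
Let $\zeta\to0$. ∎

**Proof of the upper bound** We need the following estimate, which is proved in the Appendix.

**Lemma 4.** *Let $b=a+O(m^{-2})$, $\tau=b^2/m$ and $X\sim\mathcal N(0,(1-\tau)\Pi)$. Define*
$$q(x)=\sqrt m\,b\Big(\mathbf 1-\frac{a^2}{4m}\Pi(x\circ x)\Big),\qquad V_1=X+\Pi(q(X)\circ\xi),\qquad g=\frac{a^3p_3}{12m^{3/2}}.$$
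*Uniformly over bounded measurable functions $U$ on $H$,*
$$\mathbb EU(V_1)=\mathbb E[U(V)(1+g(V))]+\tilde O(m^{-3/2})\,\mathbb E|U(V)|+O(m^{-3})\|U\|_\infty .$$

*Step 1: clipping the front.* Let $N$ be any lower set. Let $I(v)$ be its interval $\{t:|\Delta(v+t\mathbf n)|\le\varepsilon_a\}$, and let $\pi(v)$ be the standard normal mass of $I(v)$. We must bound $\mathbb E\pi(V)$.

Clip the height to $[-M,M]$, for a constant $M\ge2a$ chosen below. This produces the lower set
$$(N\cup\{\langle\mathbf n,y\rangle<-M\})\cap\{\langle\mathbf n,y\rangle<M\}.$$
From now on, $h$, $l$ and $u$ refer to this set. Clipping cannot increase $|\Delta(y)|$ when $|\langle\mathbf n,y\rangle|\le M$. Hence $I\cap[-M,M]\subset[l,u]$. If $[l(v),u(v)]\subset(-M,M)$, then the height at $v$ was not clipped. In that case the interval $I(v)$ contains $h(v)$ but neither of $\pm M$, so $I(v)\subset[l(v),u(v)]$. Therefore
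$$\pi\le\Phi(u)-\Phi(l)+2\Phi(-M)\,1\{[l,u]\not\subset(-M,M)\}.$$

Put $\alpha=u-a$ and $\beta=-l-a$. Then
$$\Phi(u)-\Phi(l)=2\Phi(a)-1+\phi(a)(\alpha+\beta)-\Gamma,\qquad \Gamma=\int_{[l,u]\,\triangle\,[-a,a]}|\phi(t)-\phi(a)|\,\mathrm dt .$$
If $[l,u]\not\subset(-2a,2a)$, the symmetric difference contains one of $(a,2a)$, $(-2a,-a)$ and $(-a,a)$. Then $\Gamma\ge c_0$ for some $c_0=c_0(a)>0$. Choose $M$ with $2\Phi(-M)\le c_0/2$.

By (4), the pair $(\alpha,\beta)$ lies in a compact set that depends only on $a$. The function $\Gamma$ is continuous and vanishes only at $\alpha=\beta=0$. Near that point it equals $\frac12a\phi(a)(\alpha^2+\beta^2)$ up to cubic terms. So there is $c_1=c_1(a,\zeta)>0$ such that
$$\pi\le2\Phi(a)-1+\phi(a)(\alpha+\beta)-\Lambda,\qquad \Lambda=\min\Big\{c_1,\ \frac{1-\zeta}2a\phi(a)(\alpha^2+\beta^2)\Big\}. \tag{8}$$

*Step 2: eliminating the front.* In Lemma 4, take $b=a+(\frac1{16}+\zeta)a^5/m^2$. For $x\in\mathcal T$ and large $m$, the vector $q(x)$ is positive. The coordinates of $\Pi(x\circ x)$ sum to zero, so (7) gives
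$$\log\frac{\prod_iq_i(x)}{m!\,\varepsilon_a}=m\log\frac ba-\frac{a^4}{32m^2}|\Pi(x\circ x)|^2+\tilde O(m^{-2})=(\zeta+o(1))\frac{a^4}m>0 .$$
Moreover, $\mathbb E\langle\mathbf n,q(x)\circ\xi\rangle=b$. Let $w$ and $w'$ be independent copies of $\Pi(q(x)\circ\xi)$. Lemma 3, applied at $v+l(v)\mathbf n$ and at $v+u(v)\mathbf n$, gives for every $v$
$$\mathbb Eh(v+w)\le l(v)+b,\qquad u(v)-b\le\mathbb Eh(v-w').$$
Use the first inequality at $v=x-w'$ and the second at $v=x+w$. This yields
$$\mathbb Eu(x+w)-b\ \le\ \mathbb Eh(x+w-w')\ \le\ \mathbb El(x-w')+b .$$

Now average over $x=X$, which lies in $\mathcal T$ w.o.p. Since $q$ is even and $X$ is symmetric, $X-w'$ has the law of $-V_1$. Thus
$$\mathbb E\alpha(V_1)+\mathbb E\beta(-V_1)\le2(b-a)+O(m^{-3}).$$
Apply Lemma 4 to both terms. With all functions evaluated at $V$, and with $\bar g=|g|+\tilde O(m^{-3/2})$,
$$\mathbb E(\alpha+\beta)\le2(b-a)+\mathbb E[\bar g\,(|\alpha|+|\beta|)]+O(m^{-3}). \tag{9}$$

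*Step 3: completing the square.* Consider the two branches of the minimum in (8). Since $\alpha$ and $\beta$ are bounded, there is a constant $C$ such that
$$\phi(a)\,\bar g\,(|\alpha|+|\beta|)-\Lambda\le\frac{\phi(a)\,\bar g^2}{(1-\zeta)a}+(C\bar g-c_1)_+ .$$
The last term has negligible mean by (F1). By (7), $\mathbb E\bar g^2=(1+o(1))a^6/(24m^2)$. Combining this with (8) and (9) gives, uniformly in $N$,
$$\mathbb E\pi(V)\le2\Phi(a)-1+\Big(\frac18+2\zeta+\frac1{24(1-\zeta)}+o(1)\Big)\frac{a^5\phi(a)}{m^2}.$$
Let $\zeta\to0$. Since $\frac18+\frac1{24}=\frac16$, Theorem 4 follows. ∎

## 6 Conclusions

The generalized HVI satisfies distributional bounds that depend on neither the size nor the shape of the approximation set. For two objectives, the extremal law of its modulus is a scaled $\chi^2_1$ law. For three or more independent objectives, the skewness of the simplex lets a bent front beat every linear one. At a fixed standardized threshold $a$, the advantage is asymptotic to $a^5\phi(a)/(6m^2)$. The same averaging inequality converts a margin $\delta$ into the hypervolume threshold $(m\delta)^m/m!$.

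This work has two limitations. (1) For fixed $m\ge3$, we only locate $Q_m(a)$ between the bounds of Theorem 2 and Eq. (6), and we do not identify an exact maximizer. (2) Theorems 2–4 assume independent objectives. Their analogues for correlated predictions remain open.

## A Appendix

We prove Lemma 4. Write $\omega=m\xi$, $c=-a^2b/(4m^{3/2})$ and $\mathrm{He}_3(x)=x^3-3x$. Then
$$V_1=X+s(X)+bW,\qquad s(x)=c\,\Pi(\omega\circ\Pi(x\circ x)).$$
Let $V_0=X+bW$. We first replace the displacement $s$ by a weight, and then compute the weighted density of $V_0$.

**Removing the tilt** By (F2), we may fix $\xi$ with $\|\omega\|_\infty\le\log^2m$. Then $\|W\|_\infty=\tilde O(m^{-1/2})$. Let $\mathcal C=\{x\in H:\|x\|_\infty\le\log m\}$. The derivative of $s$ on $H$ is
$$Ds(x)=2c\,\Pi\operatorname{diag}(\omega)\,\Pi\operatorname{diag}(x).$$
On the convex set $\mathcal C$, both $\|s\|_\infty$ and the operator norm of $Ds$ are $\tilde O(m^{-3/2})$. So $\Psi(x)=x+s(x)$ is injective on $\mathcal C$. Its image contains $\mathcal C/2$, because $x\mapsto z-s(x)$ is a contraction of $\mathcal C$ for $z\in\mathcal C/2$. Changing variables gives
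$$\mathbb E[U(V_1)1_{\mathcal C}(X)\mid\xi]=\mathbb E[U(V_0)J(X)\mid\xi],$$
where $J=0$ outside $\Psi(\mathcal C)$ and
$$J(\Psi(x))=\exp\Big(\frac{\langle x,s(x)\rangle+|s(x)|^2/2}{1-\tau}\Big)\Big/\det(I+Ds(x)).$$

Using $\sum_ix_i=0$, we compute
$$\langle x,s(x)\rangle=c\sum_i\omega_ix_i\Big(x_i^2-\frac{|x|^2}m\Big),\qquad \operatorname{tr}Ds(x)=2c\Big(1-\frac2m\Big)\langle\omega,x\rangle .$$
Both are $\tilde O(m^{-1/2})$, and both change by $\tilde O(m^{-2})$ if $x$ is replaced by $\Psi(x)$. Also, $|s|^2$ and $\log\det(I+Ds)-\operatorname{tr}Ds$ are $\tilde O(m^{-2})$. Hence $J$ is bounded, and for $z\in\Psi(\mathcal C)$,
$$\log J(z)=c\sum_i\omega_i\mathrm{He}_3(z_i)-c\Big(\frac{|z|^2}m-1-\frac4m\Big)\langle\omega,z\rangle+\tilde O(m^{-3/2}).$$

By (F1), the following hold w.o.p. in $X$, together with $X\in\mathcal C/2$ and $V_0\in\mathcal T$:
$$\frac{|X|^2}m-1=\tilde O(m^{-1/2}),\qquad \langle\omega,X\rangle=\tilde O(\sqrt m),\qquad \sum_i\omega_iW_i(X_i^2-1)=\tilde O(1).$$
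The first two estimates make the second term of $\log J(X)$ of size $\tilde O(m^{-3/2})$. The third, with Taylor's formula, lets us replace $X_i$ by $V_{0,i}=X_i+bW_i$ in the first term at the same cost. So w.o.p.
$$J(X)=\exp\Big(c\sum_i\omega_i\mathrm{He}_3(V_{0,i})\Big)\big(1+\tilde O(m^{-3/2})\big).$$
When $V_0\in\mathcal T$, this exponential is bounded for every $\xi$, since $\sum_i\omega_i=m$. The exceptional events can therefore be restored at negligible cost. We conclude that
$$\mathbb EU(V_1)=\mathbb E[(U\rho1_{\mathcal T})(V)]+\tilde O(m^{-3/2})\,\mathbb E[(|U|\rho1_{\mathcal T})(V)]+O(m^{-3})\|U\|_\infty, \tag{10}$$
where
$$\rho(v)=(1-\tau)^{-\frac{m-1}2}\,\mathbb E_\xi\exp\Big(\frac{|v|^2}2-\frac{|v-bW|^2}{2(1-\tau)}+c\sum_i\omega_i\mathrm{He}_3(v_i)\Big).$$

**Evaluating the density** Fix $v\in\mathcal T$, and put $\theta=|v|^2/m-1=\tilde O(m^{-1/2})$. Let $G\sim\mathcal N(0,\Pi)$ be independent of $\xi$. Its characteristic function linearizes the term containing $|W|^2$. Since $\langle x,W\rangle=\langle x,\omega\rangle/\sqrt m$ for $x\in H$, we get
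$$\rho(v)=K_0\exp\Big(-\frac{b^2\theta}{2(1-\tau)}\Big)\,\mathbb E_G\,\mathbb E_\xi\exp\Big(\sum_jt_j\omega_j\Big), \tag{11}$$
where $K_0$ does not depend on $v$ and
$$t_j=\frac{b\,v_j}{(1-\tau)\sqrt m}+\frac{\mathrm i\,b\,G_j}{\sqrt{(1-\tau)m}}+c\,\mathrm{He}_3(v_j).$$

Expanding the exponential and using (1) gives
$$\mathbb E_\xi\exp\Big(\sum_jt_j\omega_j\Big)=\sum_{k\ge0}\gamma_k\,[z^k]F_t(z),\qquad \gamma_k=\prod_{j=0}^{k-1}\frac m{m+j}, \tag{12}$$
where $[z^k]$ extracts a Taylor coefficient and
$$F_t(z)=\prod_j(1-t_jz)^{-1}=\exp\Big(\sum_{k\ge1}\frac{p_k(t)z^k}k\Big).$$
The weights satisfy $0<\gamma_k\le1$ and $1-\gamma_k\le k^2/m$.

The function $F_{\operatorname{Re}t}$ is bounded on $|z|\le2$. Applying (12) to $\operatorname{Re}t$ shows that the left side of (12) has modulus $O(1)$ for every $G$. We may therefore work on an event of overwhelming probability in $G$. Define
$$A_2=\frac{b^2}m\sum_j\Big(\frac{v_j}{1-\tau}+\frac{\mathrm iG_j}{\sqrt{1-\tau}}\Big)^2,\qquad A_3=\frac{b^3}{m^{3/2}}\sum_j(v_j+\mathrm iG_j)^3 .$$

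By (F1) and the definition of $\mathcal T$, w.o.p. $\|t\|_\infty=\tilde O(m^{-1/2})$ and each of
$$\sum_j(v_j+\mathrm iG_j)^k\quad(k=2,3,4),\qquad \sum_jv_j\mathrm{He}_3(v_j),\qquad \sum_jG_j\mathrm{He}_3(v_j)$$
is $\tilde O(\sqrt m)$. For instance, the mean for $k=4$ is $p_4(v)-6p_2(v)+3m+O(1)$. It follows that $A_2=\tilde O(m^{-1/2})$ and $A_3=\tilde O(1/m)$. It also follows that
$$p_1(t)=c\,p_3(v)=\tilde O(1/m),\qquad p_2(t)=A_2+\tilde O(m^{-3/2}),\qquad p_3(t)=A_3+\tilde O(m^{-3/2}),$$
and that $\sum_{k\ge4}2^k|p_k(t)|=\tilde O(m^{-3/2})$.

Thus $F_t-1=\tilde O(m^{-1/2})$ on $|z|\le2$. By Cauchy's estimate, replacing every $\gamma_k$ by $1$ changes (12) by $\tilde O(m^{-3/2})$. So (12) equals
$$F_t(1)+\tilde O(m^{-3/2})=1+c\,p_3(v)+\frac{A_2}2+\frac{A_2^2}8+\frac{A_3}3+\tilde O(m^{-3/2}).$$

It remains to average over $G$. For a number $k_0=O(1/m)$ independent of $v$,
$$\mathbb EA_2=b^2\theta+k_0+\tilde O(m^{-3/2}),\qquad \mathbb EA_3=\frac{b^3p_3(v)}{m^{3/2}},$$
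$$\mathbb E(A_2-\mathbb EA_2)^2=\frac{b^4}{m^2}\Big(\frac{2(m-1)}{(1-\tau)^2}-\frac{4|v|^2}{(1-\tau)^3}\Big)=-\frac{2b^4}m+\tilde O(m^{-3/2}).$$
The total coefficient of $p_3(v)$ is $c+b^3/(3m^{3/2})=a^3/(12m^{3/2})+O(m^{-7/2})$. The double expectation in (11) is therefore
$$\exp\Big(\frac{k_0}2-\frac{b^4}{4m}+\frac{b^2\theta}2+g(v)+\tilde O(m^{-3/2})\Big).$$
The terms in $\theta$ cancel in (11) up to $\tilde O(m^{-3/2})$. Hence, for some $K$ independent of $v$,
$$\rho=K\big(1+g+\tilde O(m^{-3/2})\big)\quad\text{on }\mathcal T.$$

Take $U=1$ in (10). Since $g$ is odd and $\mathcal T$ is symmetric, this gives $K=1+\tilde O(m^{-3/2})$. Finally, $\mathbb E[(1+|g(V)|)1\{V\notin\mathcal T\}]$ is negligible by the Cauchy–Schwarz inequality. Substituting into (10) proves the lemma. ∎
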